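# Inconsistent Convex Feasibility Problems: The Exact Dimension-Free Complexity of Deterministic Parallel Projections with No Dominant Weight

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately a weighted least-squares solution of a possibly inconsistent convex feasibility problem can be computed with $N$ rounds of parallel projections. We construct a method which, when started within distance $\rho$ of a solution, brings the proximity function to within $\frac12\rho^2\sin^2(\pi/(4N+2))$ of its minimum after a prescribed number $N$ of rounds. Asymptotically, this is $32/\pi^2$ times smaller than the guarantee of the optimal gradient method. When no weight exceeds $1/2$ and the dimension is large enough, we prove that no deterministic projection method has a better guarantee. The iterations can be continued beyond round $N$. Whenever least-squares solutions exist, an anchored continuation converges strongly to the one nearest the starting point, with an error $o(1/n^2)$ in the proximity function.**

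## I. Introduction

Let $(S_i)_{1\le i\le m}$ be nonempty closed convex subsets of a real Hilbert space $\Xi$, each representing one constraint on a signal, and let $(P_i)_{1\le i\le m}$ be their projection operators. When the constraints conflict, the sets have no common point. One then fixes weights $w_i>0$ with $\sum_i w_i=1$ and minimizes the proximity function

$$\Phi(a)=\frac12\sum_{i=1}^m w_i\,d(a,S_i)^2. \tag{1}$$

We write $\Phi^*=\inf\Phi$ and denote by $G$ the set of minimizers, or least-squares solutions.

The main result of Combettes [10, Theorem 4] concerns the parallel projection method (PPM)

$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i=1}^m w_iP_i(a_n)-a_n\Big),\qquad \varepsilon\le\lambda_n\le2-\varepsilon, \tag{2}$$

where $0<\varepsilon<1$. It asserts weak convergence to a point of $G$ if one of the sets is bounded. An anchored variant converges strongly to $P_G(a_0)$ [10, Theorem 5]. No rate is given for either method. Boundedness can be replaced by the condition $G\ne\emptyset$ (see [3] and the survey [7]), but (2) need not converge strongly [4].

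Rates follow from the fact that (2) is gradient descent on a convex function with a nonexpansive gradient. Let $d(a_0,G)\le\rho$. For $\lambda_n=1$, the error $\Phi(a_N)-\Phi^*$ is at most $\rho^2/(4N+2)$ [13]. Long steps reduce its order to $N^{-\log_2(1+\sqrt2)}$ [1], which is the limit for predetermined steps on smooth convex functions [18]. Nesterov's method [22] achieves the order $N^{-2}$. Its iterates converge [6], [17], though in general only weakly [26]. Strongly convergent inertial schemes are obtained by adding a vanishing Tikhonov term [24], [27].

The best guarantee for (1) known to us is that of the optimized gradient method (OGM) of Kim and Fessler [19],

$$\Phi(a_N)-\Phi^*\le\frac{\rho^2}{2\theta_N^2}\sim\frac{\rho^2}{N^2}. \tag{3}$$

Here $\theta_0=1$, $\theta_n=(1+\sqrt{1+4\theta_{n-1}^2})/2$ for $0<n<N$, and $\theta_N=(1+\sqrt{1+8\theta_{N-1}^2})/2$. Drori [12] proved that, in high dimension, (3) is exactly optimal among deterministic first-order methods for smooth convex functions. The optimal proximal gradient method has the same asymptotic constant [16].

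A projection method has more freedom than a gradient method: at the same cost, it can project a *different* point onto each set. The lower bounds for sums of smooth functions with separate oracles [2], [25] have order $N^{-2}$, but they do not identify the constant. We show that this freedom improves (3) to

$$\Phi(a_N)-\Phi^*\le\frac{\rho^2}{2}\sin^2\frac{\pi}{4N+2}\sim\frac{\pi^2}{32}\,\frac{\rho^2}{N^2} \tag{4}$$

for a budget $N$ chosen in advance. We also show that (4) is the exact minimax value for deterministic methods, for every $N\ge1$, provided that $\max_iw_i\le1/2$ and $\dim\Xi\ge(m+3)N+2$. The condition on the weights covers equal weights on any $m\ge2$ sets.

Our iteration differs from (2), but it also uses one projection per set and one weighted average per round. It extends to an infinite sequence that yields the convergence conclusions of [10] under the sole assumption $G\neq\emptyset$. With no prescribed budget, it guarantees $\rho^2/(2(n+1)^2)$ at every round $n$, which is asymptotically half of (3).

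Several ingredients are borrowed. The product space is due to Pierra [23] and was applied to (1) in [10]. Alternating reflections are the Peaceman–Rachford iteration [20], whose averaged form is studied for disjoint sets in [5]. The use of a slack variable to remove inconsistency appears in [15], and anchoring in [14]. Splitting methods with varying parameters are known to reach the order $n^{-2}$ when one term is strongly convex [8], [11]; the optimal leading constant for the squared distance to the solution in that setting is the subject of [9]. Our lower bound uses the resisting oracle technique of [21].

Section II treats the case of a subspace and a convex set. Section III reduces (1) to that case, and Section IV states the main results. Section V compares the guarantees, and Section VI concludes.

## II. Theory

The results of this section are proved in the Appendix.

### A. Notations and Assumptions

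$\mathbb N$ denotes the nonnegative integers. In every Hilbert space, the scalar product is written $\langle\cdot\mid\cdot\rangle$ and the norm $\|\cdot\|$.

Let $\boldsymbol\Xi$ be a real Hilbert space, $\mathbf D$ a closed vector subspace, and $\mathbf S$ a nonempty closed convex subset. We denote by $Q$ the projection onto $\mathbf D^\perp$ and by $R_{\mathbf S}=2P_{\mathbf S}-\mathrm{Id}$ the reflection in $\mathbf S$. For $a\in\mathbf D$, put $\boldsymbol\Phi(a)=d(a,\mathbf S)^2/2$. The infimum of $\boldsymbol\Phi$ on $\mathbf D$ is $\boldsymbol\Phi^*$, and its closed convex set of minimizers is $\mathbf G$. A starting point $a_0\in\mathbf D$ is fixed.

Given $N\in\mathbb N$ and $c\in\,]0,1]$, define

$$\varphi=\frac{\pi}{4N+2},\qquad\kappa=\sin\varphi,\qquad t_n=\frac1\kappa+c(n-N)\quad(n\ge N), \tag{5}$$

and, for $n\ge N$,

$$\beta_n=\frac{t_{n+1}-1}{t_n+1},\qquad \alpha_n=1-\frac{t_{n+1}(t_{n+1}-1)}{t_n(t_n+1)}=\frac{(1-c)(2t_n+c)}{t_n(t_n+1)}. \tag{6}$$

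Thus $0<\beta_n<1$ and $0\le\alpha_n<1$.

### B. Certificates of Accuracy

The first proposition collects standard facts (cf. [3]).

*Proposition 1:*

i) $\|R_{\mathbf S}b-s\|\le\|b-s\|$ for all $b\in\boldsymbol\Xi$ and $s\in\mathbf S$.

ii) $2\boldsymbol\Phi^*=\inf_{s\in\mathbf S}\|Qs\|^2$.

iii) If $\mathbf G\ne\emptyset$, there is a vector $y^*\in\mathbf D^\perp$ such that $P_{\mathbf S}z=z+y^*$ for every $z\in\mathbf G$. Moreover, $\|Qs-y^*\|^2\le\|Qs\|^2-\|y^*\|^2$ for every $s\in\mathbf S$. □

Call $(a,b,t)\in\mathbf D\times\boldsymbol\Xi\times[1,+\infty[$ a *certificate* if

$$(\exists\,\bar s\in\mathbf S)\quad ta=(t-1)\bar s+b \tag{7}$$

and

$$(\forall s\in\mathbf S)\quad \|b-s\|^2-t^2\|Qs\|^2\le\|a_0-P_{\mathbf D}s\|^2. \tag{8}$$

For instance, $(a_0,a_0,1)$ is a certificate.

*Proposition 2:* If $(a,b,t)$ is a certificate, then

$$(\forall s\in\mathbf S)\quad 2\boldsymbol\Phi(a)\le\frac{\|b-s\|^2}{t^2}\le\|Qs\|^2+\frac{\|a_0-P_{\mathbf D}s\|^2}{t^2}. \tag{9}$$

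In particular, $\boldsymbol\Phi(a)-\boldsymbol\Phi^*\le d(a_0,\mathbf G)^2/(2t^2)$ if $\mathbf G\ne\emptyset$. □

The aim is therefore to make $t$ as large as possible with a given number of projections.

### C. Alternating Reflections

Set $b_0=u_0=a_0$ and $h_0=0$. For $0\le n<N$, let

$$\begin{cases} r_n=R_{\mathbf S}b_n,\qquad u_{n+1}=P_{\mathbf D}r_n,\\ b_{n+1}=u_{n+1}-\cos(2\varphi)\,Qr_n+\sin(2\varphi)\,h_n,\\ h_{n+1}=\sin(2\varphi)\,Qr_n+\cos(2\varphi)\,h_n. \end{cases} \tag{10}$$

Then form the average

$$a_N=\kappa\Big(u_N+\sum_{n=0}^{N-1}\sin\big((2n+1)\varphi\big)\,(u_n+u_{n+1})\Big). \tag{11}$$

If $N=0$, this formula returns $a_0$.

*Theorem 1:* $(a_N,b_N,1/\kappa)$ is a certificate. □

For $N\ge1$, iteration (10) has a simple geometric meaning. In $\boldsymbol\Xi\times\mathbf D^\perp$, it reflects $(b_n,h_n)$ first in $\mathbf S\times\mathbf D^\perp$ and then in the subspace $\{(b,h)\mid Qb=\tan(\varphi)h\}$. These two sets meet even if $\mathbf S$ and $\mathbf D$ do not.

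### D. Weak and Strong Convergence

For $n\ge N$, continue with

$$\begin{cases} r_n=R_{\mathbf S}b_n,\qquad u_{n+1}=\alpha_na_0+(1-\alpha_n)P_{\mathbf D}r_n,\\ b_{n+1}=u_{n+1}-\beta_nQr_n,\\ a_{n+1}=\big(\beta_n(t_na_n+P_{\mathbf D}r_n)+u_{n+1}\big)/t_{n+1}. \end{cases} \tag{12}$$

*Theorem 2:* For every $n\ge N$, $(a_n,b_n,t_n)$ is a certificate. Furthermore, $\boldsymbol\Phi(a_n)\to\boldsymbol\Phi^*$ and the following hold.

i) If $\mathbf G\neq\emptyset$ and $c=1$, then $(a_n)$ converges weakly to a point of $\mathbf G$.

ii) If $\mathbf G\neq\emptyset$ and $c<1$, then $(a_n)$ converges strongly to $P_{\mathbf G}a_0$, and $\boldsymbol\Phi(a_n)-\boldsymbol\Phi^*=o(n^{-2})$.

iii) If $\mathbf G=\emptyset$, then $\|a_n\|\to+\infty$. □

### E. A Polytope That Is Revealed Slowly

The lower bound rests on the following construction. Let $N\ge1$ and $0<\delta<4\kappa^2$; note that $4\kappa^2\le1$. Put

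$$\sigma_j=\sin(2j\varphi)\quad(1\le j\le N),\qquad\sigma_0=\delta\sigma_1,$$

so that $0<\sigma_0<\sigma_1<\cdots<\sigma_N$. For $1\le j\le N$, define

$$\eta_j=\sqrt{\frac{\sigma_j}{\sigma_{j-1}}},\qquad p_j=\eta_j-\frac1{\eta_j}=\frac{\sigma_j-\sigma_{j-1}}{\sqrt{\sigma_j\sigma_{j-1}}},\qquad q_j=\frac{\sigma_1}{\sqrt{\sigma_j\sigma_{j-1}}}. \tag{13}$$

Let $e_1,\dots,e_{N+1},f_1,\dots,f_N$ be an orthonormal basis of $\mathbb R^{2N+1}$. Let $V_0=\{0\}$ and $V_j=\operatorname{span}\{e_l,f_l\mid l\le j\}$ for $1\le j\le N$. Set

$$x^*=2\sum_{j=1}^Ne_j+\sqrt2\,e_{N+1},\qquad p=\sum_{j=1}^Np_jf_j,\qquad \nu=\sqrt2\,\kappa\,e_{N+1}+\sum_{j=1}^Nq_jf_j.$$

Finally, let $K$ be the convex hull of the points

$$k_j=\sum_{l<j}(2e_l+p_lf_l)+e_j+\eta_jf_j\quad(1\le j\le N),\qquad k_{N+1}=x^*+p. \tag{14}$$

*Proposition 3:*

i) $P_K(V_{j-1})\subset V_j$ for $1\le j\le N$.

ii) $P_Kx^*=x^*+p$.

iii) For every $k\in K$, $\;2\langle\nu\mid k\rangle-\|\nu\|^2=\|p\|^2+(4N+2)\kappa^2-\delta$. □

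## III. Formalization in a Product Space

Following [23] and [10], take $\boldsymbol\Xi=\Xi^m$ with the scalar product $\sum_iw_i\langle a^{(i)}\mid b^{(i)}\rangle$, and put

$$\mathbf S=S_1\times\cdots\times S_m,\qquad\mathbf D=\{(a,\dots,a)\mid a\in\Xi\}.$$

The map $a\mapsto(a,\dots,a)$ is a linear isometry, by which we identify $\Xi$ with $\mathbf D$. For $b=(b^{(1)},\dots,b^{(m)})$,

$$P_{\mathbf S}b=\big(P_i(b^{(i)})\big)_{1\le i\le m},\qquad P_{\mathbf D}b=\sum_{i=1}^mw_ib^{(i)}. \tag{15}$$

It follows that $\boldsymbol\Phi=\Phi$ and $\mathbf G=G$.

PPM evaluates $P_{\mathbf S}$ only at points of $\mathbf D$, and so does every gradient method applied to $\Phi$. In contrast, the points $b_n$ of Section II generally lie outside $\mathbf D$.

## IV. Simultaneous Projections Methods

### A. Theoretical Convergence Results

Choose $a_0\in\Xi$, $N\in\mathbb N$, and $c\in\,]0,1]$, and define the parameters by (5) and (6). Set $u_0=b_0^{(i)}=a_0$ and $h_0^{(i)}=0$. Each round begins with

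$$r_n^{(i)}=2P_i(b_n^{(i)})-b_n^{(i)}\quad(1\le i\le m),\qquad\bar r_n=\sum_{i=1}^mw_ir_n^{(i)}. \tag{16}$$

If $n<N$, the round is completed by

$$\begin{cases} u_{n+1}=\bar r_n,\\ b_{n+1}^{(i)}=u_{n+1}-\cos(2\varphi)(r_n^{(i)}-\bar r_n)+\sin(2\varphi)h_n^{(i)},\\ h_{n+1}^{(i)}=\sin(2\varphi)(r_n^{(i)}-\bar r_n)+\cos(2\varphi)h_n^{(i)}. \end{cases} \tag{17}$$

The signal $a_N$ is given by (11). If $n\ge N$, the round is completed by

$$\begin{cases} u_{n+1}=\alpha_na_0+(1-\alpha_n)\bar r_n,\\ b_{n+1}^{(i)}=u_{n+1}-\beta_n(r_n^{(i)}-\bar r_n),\\ a_{n+1}=\big(\beta_n(t_na_n+\bar r_n)+u_{n+1}\big)/t_{n+1}. \end{cases} \tag{18}$$

For $n\ge N$, computing $a_n$ thus takes $n$ projections onto each set. The next two theorems are our main result.

*Theorem 3:* Suppose that $G\ne\emptyset$, as is the case if one of the sets is bounded [10, Proposition 7]. Then

$$(\forall n\ge N)\quad\Phi(a_n)-\Phi^*\le\frac{d(a_0,G)^2}{2\left(\csc\dfrac{\pi}{4N+2}+c(n-N)\right)^2}. \tag{19}$$

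If $c=1$, then $(a_n)$ converges weakly to a point of $G$. If $c<1$, it converges strongly to $P_G(a_0)$, and $\Phi(a_n)-\Phi^*=o(n^{-2})$.

If instead $G=\emptyset$, then $\Phi(a_n)\to\Phi^*$ and $\|a_n\|\to+\infty$. □

*Proof:* By (15), iterations (16)–(18) are (10) and (12) written componentwise. Apply Theorem 2 and Proposition 2. ◇

For $n=N$, (19) is (4). To state its optimality, we define an *$N$-round projection method* as a deterministic procedure of the following kind. It knows $\Xi$, the weights, $N$, $a_0$, and a bound $\rho$ on $d(a_0,G)$, but not the sets. In each of $N$ rounds, it selects query points $b^{(1)},\dots,b^{(m)}\in\Xi$ and receives $P_1(b^{(1)}),\dots,P_m(b^{(m)})$. It then returns a point $\hat a\in\Xi$. The queries and the output may be arbitrary functions of the answers received in earlier rounds.

*Theorem 4:* Suppose that $N\ge1$, $\max_iw_i\le1/2$, and $\dim\Xi\ge(m+3)N+2$. Let $a_0\in\Xi$, $\rho>0$, and $\epsilon>0$. For every $N$-round projection method, there are compact convex polytopes $S_1,\dots,S_m$ such that $d(a_0,G)\le\rho$ and

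$$\Phi(\hat a)-\Phi^*\ge\frac{\rho^2}{2}\Big(\sin^2\frac{\pi}{4N+2}-\epsilon\Big). \tag{20}$$

Under these hypotheses, the smallest worst-case error of such a method is therefore exactly $\frac12\rho^2\sin^2(\pi/(4N+2))$. □

*Proof:* After a translation and a dilation, we may assume that $a_0=0$ and $\rho^2=4N+2$. Take $K$ as in Section II-E, with $\delta<\min\{4\kappa^2,\epsilon\}$.

*Step 1: Balancing the weights.* Let $l$ be the first index with $w_1+\cdots+w_l>1/2$. The three numbers $\sum_{i<l}w_i$, $w_l$, and $\sum_{i>l}w_i$ are at most $1/2$ and sum to $1$. Hence they are the side lengths of a possibly degenerate triangle. Orient its sides cyclically and give each index the direction of the corresponding side. This yields angles $\psi_i$ such that

$$\sum_iw_i\cos\psi_i=\sum_iw_i\sin\psi_i=0. \tag{21}$$

*Step 2: A family of problems.* Consider any orthonormal family in $\Xi$ made up of triples $(\bar e_j,\bar f_j,\bar f'_j)_{1\le j\le N}$ and one more vector $\bar e_{N+1}$. Define linear isometries $U_i\colon\mathbb R^{2N+1}\to\Xi$ by

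$$U_ie_j=\bar e_j,\qquad U_if_j=\cos(\psi_i)\bar f_j+\sin(\psi_i)\bar f'_j.$$

Let $S_i=U_i(K)$, so that $P_i=U_iP_KU_i^*$.

The point $z=U_ix^*$ does not depend on $i$, and $\|z\|=\rho$. Proposition 3ii) gives $P_i(z)=z+U_ip$. By (21), $\nabla\Phi(z)=z-\sum_iw_iP_i(z)=0$. Since $\Phi$ is convex, $z\in G$ and $2\Phi^*=\|p\|^2$.

Now let $a\perp\bar e_{N+1}$. For each $i$,

$$\|P_i(a)-a\|^2\ge2\langle U_i\nu\mid P_i(a)\rangle-\|\nu\|^2-2\langle U_i\nu\mid a\rangle.$$

By (21), $\sum_iw_iU_i\nu=\sqrt2\kappa\,\bar e_{N+1}$, which is orthogonal to $a$. Since $P_i(a)\in U_i(K)$, averaging these inequalities and using Proposition 3iii) gives

$$2\Phi(a)-2\Phi^*\ge\rho^2\kappa^2-\delta. \tag{22}$$

*Step 3: Choice of the orthonormal family.* We select the vectors while the method runs. Once the queries of round $j\in\{1,\dots,N\}$ are known, choose the $j$th orthonormal triple orthogonal to the earlier triples and to all queries of rounds $1,\dots,j$. For the query $b$ addressed to set $i$ in this round, put

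$$\tilde b=\sum_{l<j}\big(\langle b\mid U_ie_l\rangle e_l+\langle b\mid U_if_l\rangle f_l\big)\in V_{j-1},$$

and answer $U_iP_K\tilde b$. This is well defined because $P_K\tilde b\in V_j$ by Proposition 3i), and $U_i$ is already determined on $V_j$.

When the method returns $\hat a$, choose a unit vector $\bar e_{N+1}$ orthogonal to the $3N$ vectors already chosen, to the $mN$ queries, and to $\hat a$. The assumption on the dimension permits all these choices.

Each query $b$ of round $j$ is orthogonal to every vector chosen in that round or later. Hence $U_i^*b=\tilde b$, and the answers given were the true projections onto the final sets. Being deterministic, the method returns $\hat a$ on these sets. As $\hat a\perp\bar e_{N+1}$, (22) yields (20). The last assertion follows from (19). ◇

If $\Xi$ is infinite dimensional, the same proof applies when any finite number of projections onto each set is allowed in each round. Additional processors then do not improve the worst case.

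### B. Numerical Considerations and Implementation

*1) Parallel Computing:* As in PPM, the $m$ projections of a round are independent, and one weighted average is formed. The additional cost is a few vector operations and storage. Processor $i$ keeps $b_n^{(i)}$ and, during the first $N$ rounds, $h_n^{(i)}$. The parameters do not depend on $\rho$, on $\Phi^*$, or on whether the problem is consistent.

*2) Choice of $N$:* If no budget is known, take $N=0$. Then (17) is never used and, when $G\ne\emptyset$,

$$(\forall n\in\mathbb N)\quad\Phi(a_n)-\Phi^*\le\frac{d(a_0,G)^2}{2(1+cn)^2}. \tag{23}$$

For $c=1$, the method reduces to (16) and

$$b_{n+1}^{(i)}=\bar r_n+\frac{n+1}{n+2}\big(\bar r_n-r_n^{(i)}\big),\qquad a_{n+1}=a_n+\frac{2n+3}{(n+2)^2}(\bar r_n-a_n). \tag{24}$$

*3) Choice of $c$:* Any $c\in\,]1/\sqrt2,1[$ gives strong convergence together with an asymptotic constant in (23) smaller than that of (3).

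## V. Comparison of the Guarantees

Each method below guarantees an error of at most $\rho^2/C$ after $n$ rounds. The table lists $C$, evaluated from the formulas above; it does not report experiments. For OGM and for the last row, the budget is set to $n$.

| $n$ | 1 | 2 | 5 | 10 | 20 | large $n$ |
|---|---|---|---|---|---|---|
| PPM with $\lambda_n=1$ [13] | 6 | 10 | 22 | 42 | 82 | $4n$ |
| OGM [19] | 8 | 16.2 | 53.8 | 159.1 | 525.1 | $n^2$ |
| Iteration (24), no budget | 8 | 18 | 72 | 242 | 882 | $2n^2$ |
| Theorem 3 with $N=n$ | 8 | 20.9 | 98.7 | 358.1 | 1363.2 | $32n^2/\pi^2$ |

The last two rows do not contradict the lower bound of [12], which concerns methods that see only the values and gradients of the objective. The gain over OGM is a constant factor. Under the hypotheses of Theorem 4, no further gain is possible.

## VI. Conclusion

Projecting different points onto the different constraint sets gives a better guarantee for the least-squares feasibility problem than treating its proximity function as a generic smooth convex function. For deterministic methods in high dimension, with no weight above $1/2$, the best worst-case error after $N$ rounds is exactly $\frac12\rho^2\sin^2(\pi/(4N+2))$. It is attained by a method whose iterates can be continued so as to converge strongly to the nearest least-squares solution.

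The lower bound does not cover randomized methods, low dimensions, or a dominant weight. We have also not determined the best guarantee that a single method can offer at all rounds simultaneously; (24) is asymptotically within a factor $16/\pi^2$ of the fixed-budget optimum.

## Appendix A: Proofs of Section II

*Proof of Proposition 1:* i) The projection inequality gives

$$\|R_{\mathbf S}b-s\|^2-\|b-s\|^2=4\langle P_{\mathbf S}b-b\mid P_{\mathbf S}b-s\rangle\le0.$$

ii) For $a\in\mathbf D$ and $s\in\mathbf S$, we have $\|a-s\|^2=\|a-P_{\mathbf D}s\|^2+\|Qs\|^2$. Take the infimum over $a$ and $s$.

iii) Let $z\in\mathbf G$ and $s^*=P_{\mathbf S}z$. Then $2\boldsymbol\Phi^*=\|z-P_{\mathbf D}s^*\|^2+\|Qs^*\|^2$. By ii), $P_{\mathbf D}s^*=z$, and $y^*=Qs^*$ has minimal norm in the convex set $Q(\mathbf S)$. Such an element is unique and satisfies $\langle Qs-y^*\mid y^*\rangle\ge0$ for $s\in\mathbf S$. This is equivalent to the stated inequality. ◇

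*Proof of Proposition 2:* The point $((t-1)\bar s+s)/t$ belongs to $\mathbf S$. By (7), its distance to $a$ is $\|b-s\|/t$. Together with (8), this proves (9). For the last assertion, take $s=P_{\mathbf G}a_0+y^*$ and note that $\|y^*\|^2=2\boldsymbol\Phi^*$. ◇

*Proof of Theorem 1:* The case $N=0$ is immediate, so let $N\ge1$. By induction, $h_n\in\mathbf D^\perp$ and $P_{\mathbf D}b_n=u_n$.

Fix $s\in\mathbf S$ and put $y=Qs$. The map

$$(v,h)\mapsto\big(-\cos(2\varphi)v+\sin(2\varphi)h,\ \sin(2\varphi)v+\cos(2\varphi)h\big)$$

is a linear isometry of $\mathbf D^\perp\times\mathbf D^\perp$. It fixes $(y,\cot(\varphi)y)$ and sends $(Qr_n,h_n)$ to $(Qb_{n+1},h_{n+1})$. Since $P_{\mathbf D}b_{n+1}=P_{\mathbf D}r_n$, Proposition 1i) gives

$$\begin{aligned}\|b_{n+1}-s\|^2+\|h_{n+1}-\cot(\varphi)y\|^2&=\|r_n-s\|^2+\|h_n-\cot(\varphi)y\|^2\\&\le\|b_n-s\|^2+\|h_n-\cot(\varphi)y\|^2.\end{aligned}$$

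Therefore

$$\|b_N-s\|^2\le\|a_0-s\|^2+\cot^2(\varphi)\|y\|^2=\|a_0-P_{\mathbf D}s\|^2+\|y\|^2/\kappa^2,$$

which is (8).

To prove (7), put $s_n=P_{\mathbf S}b_n=(b_n+r_n)/2$ and

$$A_n=\sin((2n+1)\varphi),\qquad B_n=\cos((2n+1)\varphi),\qquad I_n=A_nQb_n+B_nh_n.$$

By (10) and the subtraction formulas for sine and cosine,

$$I_{n+1}=-A_nQr_n+B_nh_n=I_n-2A_nQs_n.$$

We have $I_0=0$, and $I_N=Qb_N$ because $(2N+1)\varphi=\pi/2$. Hence $b_N+\sum_{n<N}2A_ns_n$ lies in $\mathbf D$. Since $2P_{\mathbf D}s_n=u_n+u_{n+1}$, (11) shows that

$$a_N/\kappa=b_N+\sum_{n<N}2A_ns_n.$$

The coefficients $2A_n$ are positive, and

$$\sum_{n<N}2A_n=\frac1\kappa\sum_{n<N}\big(\cos(2n\varphi)-\cos((2n+2)\varphi)\big)=\frac{1-\cos(2N\varphi)}\kappa=\frac1\kappa-1.$$

Convexity of $\mathbf S$ now gives (7). ◇

*Proof of Theorem 2:* We use the following elementary fact. If $\omega_n\in[0,1]$, $\sum\omega_n=+\infty$, and $\limsup\epsilon_n\le0$, then

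$$\xi_{n+1}\le(1-\omega_n)\xi_n+\omega_n\epsilon_n\ \text{ for all large } n\quad\Longrightarrow\quad\limsup\xi_n\le0. \tag{A1}$$

Indeed, for each $\epsilon>0$ we eventually have $\xi_{n+1}-\epsilon\le(1-\omega_n)(\xi_n-\epsilon)$, and every tail product of the factors $1-\omega_n$ is zero.

*Step 1: Property (7).* It holds at $n=N$ by Theorem 1. Suppose that $t_na_n=(t_n-1)\bar s_n+b_n$ with $\bar s_n\in\mathbf S$, and define

$$\bar s_{n+1}=\frac{(t_n-1)\bar s_n+2P_{\mathbf S}b_n}{t_n+1}=\frac{t_na_n+r_n}{t_n+1}\in\mathbf S. \tag{A2}$$

Then (12) gives

$$(t_{n+1}-1)\bar s_{n+1}+b_{n+1}=\beta_n(t_na_n+r_n)+u_{n+1}-\beta_nQr_n=t_{n+1}a_{n+1}.$$

*Step 2: Property (8).* Fix $s\in\mathbf S$ and put

$$x=P_{\mathbf D}s,\qquad y=Qs,\qquad E_n=\|b_n-s\|^2-t_n^2\|y\|^2.$$

For a given $n\geq N$, let $g=Q\bar s_{n+1}$ and $\Delta=\|g\|^2-\|y\|^2$. By (A2) and (12), $Qr_n=(t_n+1)g$ and $Qb_{n+1}=(1-t_{n+1})g$. For every real $\tau$, expansion shows that

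$$\|\tau g-y\|^2-(\tau-1)^2\|y\|^2=\tau(\tau-1)\Delta+\tau\|g-y\|^2.$$

Taking $\tau=t_n+1$ and using Proposition 1i), we obtain

$$E_n\ge\|P_{\mathbf D}r_n-x\|^2+t_n(t_n+1)\Delta. \tag{A3}$$

Taking $\tau=1-t_{n+1}$, we obtain

$$E_{n+1}=\|u_{n+1}-x\|^2+(t_{n+1}-1)\big(t_{n+1}\Delta-\|g-y\|^2\big). \tag{A4}$$

By (6), the terms in $\Delta$ cancel when $1-\alpha_n$ times (A3) is subtracted from (A4). Thus

$$E_{n+1}-(1-\alpha_n)E_n\le\|u_{n+1}-x\|^2-(1-\alpha_n)\|P_{\mathbf D}r_n-x\|^2. \tag{A5}$$

By convexity of the squared norm, the right-hand side is at most $\alpha_n\|a_0-x\|^2$. Theorem 1 and induction give $E_n\le\|a_0-x\|^2$ for all $n\ge N$, which is (8).

Since $t_n\to+\infty$, (9) and Proposition 1ii) imply that $\boldsymbol\Phi(a_n)\to\boldsymbol\Phi^*$. The function $\boldsymbol\Phi$ is continuous and convex, hence weakly lower semicontinuous. Every weak cluster point of $(a_n)$ therefore lies in $\mathbf G$. If $\mathbf G=\emptyset$, there can be no bounded subsequence, which proves iii).

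*Step 3: Boundedness.* From now on, let $z\in\mathbf G$ and $s=z+y^*$. Proposition 1iii) gives $\Delta\ge\|g-y^*\|^2$. By (A3) and (A4),

$$\|P_{\mathbf D}r_n-z\|^2\le E_n,\qquad\|u_{n+1}-z\|^2\le E_{n+1}. \tag{A6}$$

Hence $(P_{\mathbf D}r_n)$ and $(u_n)$ are bounded. The last line of (12) can be written as

$$a_{n+1}=(1-\omega_n)a_n+\omega_n\frac{\beta_nP_{\mathbf D}r_n+u_{n+1}}{1+\beta_n},\qquad\omega_n=\frac{1+\beta_n}{t_{n+1}}. \tag{A7}$$

Here $1-\omega_n=\beta_nt_n/t_{n+1}>0$ and $\sum\omega_n=+\infty$. In particular, $(a_n)$ is bounded.

*Step 4: The case $c=1$.* Here $\alpha_n=0$ and $u_{n+1}=P_{\mathbf D}r_n$. By (A5) and (A6), $(E_n)$ is nonincreasing and nonnegative, so it converges for every choice of $z\in\mathbf G$.

The sequences associated with two points $z,z'\in\mathbf G$ differ by $\|u_n-z\|^2-\|u_n-z'\|^2$. Hence $\langle u_n\mid z-z'\rangle$ converges. By (A7) and (A1), $\langle a_n\mid z-z'\rangle$ converges to the same limit. If $z$ and $z'$ are weak cluster points of $(a_n)$, it follows that $\langle z\mid z-z'\rangle=\langle z'\mid z-z'\rangle$, so $z=z'$. This proves i).

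*Step 5: The case $c<1$.* Take $z=P_{\mathbf G}a_0$ and put $\gamma_n=\langle a_0-z\mid a_n-z\rangle$. Since $(a_n)$ is bounded and its weak cluster points lie in $\mathbf G$, the projection inequality gives $\limsup\gamma_n\le0$.

Apply $\|v+v'\|^2\le\|v\|^2+2\langle v'\mid v+v'\rangle$ with $v=(1-\alpha_n)(P_{\mathbf D}r_n-z)$ and $v'=\alpha_n(a_0-z)$. Then (A5) yields

$$E_{n+1}\le(1-\alpha_n)E_n+2\alpha_n\langle a_0-z\mid u_{n+1}-z\rangle. \tag{A8}$$

By (6), $\alpha_n=2(1-c)/t_n+O(n^{-2})$ and $\omega_n=2/t_n+O(n^{-2})$. Also, $\|P_{\mathbf D}r_n-u_{n+1}\|=\alpha_n\|P_{\mathbf D}r_n-a_0\|=O(n^{-1})$. Hence (A7) and boundedness give, in norm,

$$\alpha_n(u_{n+1}-a_n)=(1-c)(a_{n+1}-a_n)+O(n^{-2}).$$

Substitution in (A8) gives

$$E_{n+1}\le(1-\alpha_n)E_n+2\alpha_n\gamma_n+2(1-c)(\gamma_{n+1}-\gamma_n)+O(n^{-2}).$$

In terms of $F_n=E_n-2(1-c)\gamma_n$, this reads

$$F_{n+1}\le(1-\alpha_n)F_n+\alpha_n\big(2c\gamma_n+O(n^{-1})\big).$$

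Since $\sum\alpha_n=+\infty$, (A1) shows that $\limsup F_n\le0$. As $E_n\ge0$ and $\limsup\gamma_n\le0$, we conclude that $E_n\to0$.

By (A6), $P_{\mathbf D}r_n\to z$ and $u_n\to z$ strongly. Then (A7) and (A1), applied to $\|a_n-z\|$, give $a_n\to z$ strongly. Finally, the first inequality in (9) gives $\boldsymbol\Phi(a_n)-\boldsymbol\Phi^*\le E_n/(2t_n^2)=o(n^{-2})$. This proves ii). ◇

*Proof of Proposition 3:* i) Let $b\in V_{j-1}$ and write $k=P_Kb$ as a convex combination $\sum_l\mu_lk_l$. Put

$$\mu=\sum_{l\ge j}\mu_l,\qquad k'=\sum_{l<j}\mu_lk_l+\mu k_j\in K\cap V_j,\qquad g=e_j+\eta_jf_j.$$

By (14), $k$ and $k'$ have the same component in $V_{j-1}$, and the component of $k'$ orthogonal to $V_{j-1}$ is $\mu g$.

We have $\langle k_l\mid g\rangle=0$ for $l<j$. Since $2+p_j\eta_j=1+\eta_j^2$, we also have $\langle k_l\mid g\rangle=\|g\|^2$ for $l\ge j$. Thus $\langle k\mid g\rangle=\mu\|g\|^2$, and the component of $k$ orthogonal to $V_{j-1}$ has norm at least $\mu\|g\|$. Hence $\|b-k'\|\le\|b-k\|$. Uniqueness of the projection gives $k=k'\in V_j$.

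ii) For $1\le j<N$,

$$\langle p\mid k_{j+1}-k_j\rangle=p_{j+1}\eta_{j+1}-\frac{p_j}{\eta_j}=\frac{\sigma_{j+1}-2\sigma_j+\sigma_{j-1}}{\sigma_j}.$$

This equals $\delta-4\kappa^2$ if $j=1$ and $-4\kappa^2$ if $j>1$, so it is negative. Moreover, $\langle p\mid k_{N+1}-k_N\rangle=-p_N/\eta_N<0$. It follows that, for all $k\in K$,

$$\langle x^*-k_{N+1}\mid k-k_{N+1}\rangle=-\langle p\mid k-k_{N+1}\rangle\le0.$$

This inequality characterizes $k_{N+1}$ as $P_Kx^*$.

iii) For $1\le j<N$,

$$\langle\nu\mid k_{j+1}-k_j\rangle=q_{j+1}\eta_{j+1}-\frac{q_j}{\eta_j}=\frac{\sigma_1}{\sigma_j}-\frac{\sigma_1}{\sigma_j}=0.$$

Since $\sigma_N=\cos\varphi$, we also have $\langle\nu\mid k_{N+1}-k_N\rangle=2\kappa-\sigma_1/\sigma_N=0$. Thus $\langle\nu\mid\cdot\rangle$ is constant on $K$. Evaluating it at $k_{N+1}$ gives, for every $k\in K$,

$$2\langle\nu\mid k\rangle-\|\nu\|^2-\|p\|^2=4\kappa-2\kappa^2-\sum_{j=1}^N(q_j-p_j)^2. \tag{A9}$$

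By (13), $(q_1-p_1)^2=\sigma_0/\sigma_1=\delta$. For $j\ge2$, we have $\sigma_1-\sigma_j+\sigma_{j-1}=4\kappa\sin(j\varphi)\sin((j-1)\varphi)$, and therefore

$$(q_j-p_j)^2=4\kappa^2\tan(j\varphi)\tan((j-1)\varphi)=4\kappa^2\left(\frac{\tan(j\varphi)-\tan((j-1)\varphi)}{\tan\varphi}-1\right).$$

The last expression vanishes at $j=1$, so we may sum it from $j=1$ to $N$. Using

$$\tan(N\varphi)=\frac{1-\cos(2N\varphi)}{\sin(2N\varphi)}=\frac{1-\kappa}{\cos\varphi},$$

we obtain

$$\sum_{j=1}^N(q_j-p_j)^2=\delta+4\kappa(1-\kappa)-4N\kappa^2.$$

The right-hand side of (A9) is thus $(4N+2)\kappa^2-\delta$. ◇
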